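# Scale-free network optimization without expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far a local change of the external flow propagates in a min-cost network flow problem with smooth, strongly convex costs. Existing dimension-free bounds on this decay of correlation rely on a spectral gap. We prove that correlation decays on every network, at a rate that depends only on the condition number $Q$ of the costs. On average over the perturbed edge, the squared change of the optimal flow beyond distance $r$ is $O\big(Q^2r^{-c/(\sqrt Q\log\log r)}\big)$, even if the costs and the external flow are chosen adversarially for each edge. The exponent is optimal up to a factor $O(\log\log r)$, and the average cannot be replaced by a maximum. We deduce that a simple relaxation algorithm is scale-free at most edges of every network. On expanders, the same algorithm handles every localized perturbation with $O(\varepsilon^{-2})$ work for accuracy $\varepsilon$, which is optimal.

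## 1 Introduction

When the data of a large network problem change in one place, we would like to repair the solution without visiting the whole network. Rebeschini and Tatikonda (2016) proposed decay of correlation as the principle that makes this possible. For min-cost flows, they bounded the effect of a perturbation at distance $r$ by a multiple of $\lambda^r/(1-\lambda)$, where $1-\lambda$ is the absolute spectral gap of an associated random walk. Later work improved the rate and allowed more general constraints (Brown et al., 2020; Shin et al., 2022), but these bounds also degenerate as the gap closes. They give no dimension-free information on, for instance, large planar networks. We show that the gap is needed only to control a small set of exceptional edges. There are three contributions.

**1) Decay of correlation on every network.** In Section 2 we attach to each edge $e$ a coefficient $C_r(e)$. It bounds the change of the optimal flow at distance at least $r$ from $e$, per unit of additional flow sent between the endpoints of $e$. The bound is uniform over all costs with condition number $Q$, all external flows and all perturbation sizes. Our main result, Theorem 2 in Section 3, states that every connected graph with $m$ edges satisfies
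$$
\frac1m\sum_e C_r(e)^2\le KQ^2\,r^{-c/(\sqrt Q\log\log r)},
$$
with universal constants $K,c>0$. Nothing is assumed about expansion, degrees or volume growth. On some graphs $C_r(e)^2\ge c\,r^{-6/\sqrt Q}$ at every edge. We do not know whether the factor $\log\log r$ can be removed.

**2) Dimension-free localization of electrical flows.** The main tool is Theorem 3. On any weighted graph, at most $9m/\tau$ entries of the symmetric transfer current matrix have magnitude at least $\tau$, and their absolute values form a matrix of norm $O(\log(1/\tau))$. For the whole matrix of absolute values, Schild, Rao and Srivastava (2018) proved the bound $O(\log^2m)$, and Gurel-Gurevich, Nachmias and Sachdeva (2026) improved it to $O(\log m)$. Up to the constant, the latter is the case $\tau=1/m$ of our theorem.

**3) Scale-free algorithms.** In Section 4 we analyze a local relaxation algorithm. On every network, and for all but a fraction $\delta$ of the edges, its cost for accuracy $\varepsilon$ depends only on $Q$, $\varepsilon$ and $\delta$. On expanders there are no exceptional edges, and the cost is $O(Q^2\varepsilon^{-2})$, which is optimal in $\varepsilon$. The guarantee stated by Rebeschini and Tatikonda (2016) requires both expansion and $Q<2$, and its exponent in $1/\varepsilon$ exceeds $2$ and grows with the degree. Our output conserves flow only approximately. We show that this is unavoidable, and that the earlier guarantee needs a correction on this point (Remark 3).

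**Remark 1 (Connection with previous work).** Rebeschini and Tatikonda (2019) anticipated polynomial decay on grid-like graphs. The uniform decay of a quantity like $C_r(e)$ is the "homogeneous currents" hypothesis of Rossignol (2016), who showed that it can fail. For linear problems, Andoni et al. (2019) estimate single coordinates locally under a spectral gap, and Cai et al. (2023) give worst-case lower bounds without one.

We borrow several techniques. The use of an obstacle problem, or divisible sandpile (Levine and Peres, 2009), to prove dimension-free weak-type bounds is taken from Ouyang, Spector and Stockdale (2026); see Wang (2026) for first-order Riesz transforms on graphs. We pose the obstacle problem on the product of the graph with itself. Expanding a variable-coefficient problem around the constant-coefficient one goes back to Meyers (1963), and an exponent of order $Q^{-1/2}$ also occurs for planar elliptic equations (Piccinini and Spagnolo, 1972). The algorithm is a dual relaxation method (Bertsekas et al., 1987) with the threshold rule of Andersen et al. (2006). Its analysis adapts an argument for greedy approximation due to DeVore and Temlyakov (1996).

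**Remark 2 (Notation).** For vectors, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_{\vec F}$ is its restriction to the coordinates in $\vec F$, and $\|\cdot\|_1$ is the $\ell_1$-norm. The $e$-th coordinate vector is $\mathbf 1_e$, and $\mathbf 1$ is the all-one vector. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_{\rm HS}$ is the Frobenius norm, $M^+$ is the pseudoinverse, and $|M|$ is the entrywise absolute value. The letters $K,c$ denote positive universal constants, which may change from line to line. The constants in $O(\cdot)$ are universal unless a family of expanders has been fixed.

## 2 Sensitivity of optimal flows: a uniform notion of correlation

Let $\vec G=(V,\vec E)$ be an orientation of a finite, simple, connected graph with $n$ vertices and $m\ge1$ edges. Let $A\in\mathbb R^{V\times\vec E}$ be its incidence matrix, and let $D$ be the diagonal matrix of the degrees $d_v$. Each edge has a twice continuously differentiable cost $f_e$ with $0<\alpha\le f_e''\le\beta$, and $Q:=\beta/\alpha$. For $b\in\operatorname{Im}(A)$, put
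$$
x^\star(b):=\arg\min\Big\{f(x):=\sum_e f_e(x_e)\ :\ Ax=b\Big\}.
$$
For positive edge weights $w$, with $W:=\operatorname{diag}(w)$, define
$$
L_w:=AWA^T,\qquad \Pi_w:=W^{1/2}A^TL_w^+AW^{1/2},\qquad T_w:=W^{1/2}\Pi_wW^{-1/2}.
$$
The symmetric transfer current matrix $\Pi_w$ is an orthogonal projection, and $T_w\mathbf 1_e$ is the unit electrical current between the endpoints of $e$. We write $L$ and $\Pi$ when $w=\mathbf 1$. Let $\mathcal W:=[1,Q]^{\vec E}$. For $w\in\mathcal W$ we have $\|T_w\|\le\sqrt Q$.

The next lemma is a finite-difference form of the sensitivity formula of Rebeschini and Tatikonda (2016).

**Lemma 1 (Sensitivity of the optimal flow).** *For $b\in\operatorname{Im}(A)$ and $p=Aq$, there is $w\in\mathcal W$ such that, with $\phi^\star:=L_w^+p$,*
$$
x^\star(b+p)-x^\star(b)=T_wq,\qquad \nabla f(x^\star(b+p))-\nabla f(x^\star(b))=\beta A^T\phi^\star .
$$
*For quadratic costs, $w$ does not depend on $b$ or $p$. In general, the derivative of $x^\star$ at $b$ in the direction $Aq$ is $T_{w(b)}q$, where $w(b)_e:=\beta/f_e''(x^\star(b)_e)$.*

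*Proof.* Let $x=x^\star(b)$ and $x'=x^\star(b+p)$. A feasible flow is optimal exactly when $\nabla f$ at that flow lies in $\operatorname{Im}(A^T)$. Hence $\nabla f(x')-\nabla f(x)=\beta A^T\phi^\star$ for some $\phi^\star\perp\mathbf 1$. Define $w$ by $\beta/w_e:=\int_0^1f_e''(x_e+s(x_e'-x_e))\,ds$. Then $x'-x=WA^T\phi^\star$, and multiplying by $A$ gives $L_w\phi^\star=p$. Finally, $\|x'-x\|\le\sqrt Q\|q\|$, so $w\to w(b)$ as $q\to0$. ∎

Let $\operatorname{dist}(e,e')$ be the least graph distance between an endpoint of $e$ and an endpoint of $e'$. Let $\vec F_r(e):=\{e':\operatorname{dist}(e,e')\ge r\}$. We define the *correlation coefficient*
$$
C_r(e):=\max_{w\in\mathcal W}\|T_w\mathbf 1_e\|_{\vec F_r(e)} .
$$
It depends only on the graph and on $Q$. By Lemma 1, for all costs, all $b$ and $q$, and every nonempty $\vec F\subseteq\vec E$,
$$
\|x^\star(b+Aq)-x^\star(b)\|_{\vec F}\le\sum_e|q_e|\,C_{\operatorname{dist}(e,\vec F)}(e).\tag{1}
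$$
The same bound holds for the derivative in the direction $Aq$. In the next section we estimate these coefficients.

## 3 Locality without expansion: decay of correlation on every network

### 3.1 Decay of correlation

**Theorem 2 (Decay of correlation on every network).** *For every $\vec G$ and every $Q\ge1$, the following hold.*

*(i) For $r\ge16$,*
$$
\frac1m\sum_eC_r(e)^2\le KQ^2\exp\Big(-\frac{c\log r}{\sqrt Q\,\log\log r}\Big).
$$

*(ii) For every fixed $w\in\mathcal W$ and every integer $r\ge1$,*
$$
\frac1m\sum_e\|T_w\mathbf 1_e\|^2_{\vec F_r(e)}\le\frac{3Q^{3/2}}r .
$$

Part (ii) covers quadratic costs, and infinitesimal perturbations of one fixed $b$. It follows from a count of small eigenvalues. Part (i) is the main result, and by (1) it covers finite perturbations. Here the weights change with the perturbed edge, so there is no single operator whose eigenvalues can be counted. The proof, in Appendix B, dominates the responses for all weights at once by powers of one nonnegative matrix. This requires the following estimate, which is proved in Appendix A together with part (ii).

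**Theorem 3 (Dimension-free localization).** *Let $w$ be any positive weights and let $0<\tau\le1/2$. Let $N_\tau$ be obtained from $|\Pi_w|$ by setting all entries smaller than $\tau$ to zero. Then*
$$
\sum_{e,e'}\min\{\tau^2,(\Pi_w)_{ee'}^2\}\le9\tau m,\qquad \|N_\tau\|\le K\log(1/\tau).
$$

### 3.2 Sharpness

The following examples, constructed in Appendix D, show that polynomial decay with an exponent of order $Q^{-1/2}$ is the most one can hope for in (i). They also show that the rate $1/r$ in (ii) is optimal, and that averaging is necessary.

**Proposition 4 (Lower bounds on correlation).** *Let $Q\ge1$ and let $r\ge1$ be an integer.*

*(a) There is a graph with $C_r(e)^2\ge c\,r^{-6/\sqrt Q}$ at every edge.*

*(b) There is a graph with $\|\Pi\mathbf 1_e\|^2_{\vec F_r(e)}\ge1/(16r)$ at every edge.*

*(c) There is a graph with $\|\Pi\mathbf 1_e\|^2_{\vec F_r(e)}=1/8$ at some edge.*

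## 4 Scale-free algorithms

Suppose that $x^\star(b)$ is known and that $p\ne0$ is supported on $Z\subseteq V$. We want to approximate $x^\star(b+p)$ by listing the edges whose flow changes. Arithmetic operations, memory and adjacency-list accesses, and evaluations of $f_e'$ or its inverse have unit cost.

### 4.1 Localized relaxation algorithm

Define $\Gamma_e:\mathbb R\to\mathbb R$ by
$$
f_e'(x^\star(b)_e+\Gamma_e(s))=f_e'(x^\star(b)_e)+\beta s .
$$
Then $\Gamma_e(0)=0$ and $1\le\Gamma_e'\le Q$. A potential $\phi\in\mathbb R^V$ determines a flow and a residual:
$$
\hat x(\phi)_e:=x^\star(b)_e+\Gamma_e((A^T\phi)_e),\qquad\rho(\phi):=b+p-A\hat x(\phi).
$$
The optimality condition gives $\hat x(\phi)=x^\star(b+p-\rho(\phi))$. By Lemma 1, $\hat x(\phi^\star)=x^\star(b+p)$.

**Definition (Localized relaxation).** Fix $h\ge\|p\|_1$ and an integer $t\ge1$, and start from $\phi=0$. In phase $j=1,\dots,t$, set $\tau_j:=2^{-j}h$. While some vertex $v$ has $|\rho(\phi)_v|>\tau_jd_v$, add $\rho(\phi)_v/(Qd_v)$ to $\phi_v$. After phase $t$, return $\hat x(\phi)$.

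The algorithm does not fix a subgraph in advance. It goes wherever the residual is large.

### 4.2 Error analysis: bias and variance

Write $\operatorname{Error}(p,t)$ for the difference between $x^\star(b+p)$ and the output. Let $\gamma$ be the smallest positive eigenvalue of $D^{-1}L$.

**Proposition 5 (Error of localized relaxation).** *For every $\psi\in\mathbb R^V$,*
$$
\|\operatorname{Error}(p,t)\|^2\le Q^2\|A^T(\psi-\phi^\star)\|^2+2Qh\,(5/6)^t\,\|D\psi\|_1.\tag{2}
$$
*Moreover, $\|\operatorname{Error}(p,t)\|^2\le Qh^22^{-t}/\gamma$. The cost of the algorithm is*
$$
O\big(t|Z|+Q\min\{4^t\,p^TL^+p/h^2,\ 2^t/\gamma\}\big).
$$

The first term in (2) is the bias of replacing $\phi^\star$ by a localized potential $\psi$. The second plays the role of the variance and decreases with the running time. The algorithm does not need to know $\psi$.

### 4.3 Complexity independent of the network

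**Theorem 6 (Scale-free complexity).** *Let $\varepsilon,\delta\in(0,1)$. For suitable $h$ and $t$, localized relaxation has the following guarantees.*

*(i) There is a set $\vec E_0$ of at most $\delta m$ edges, depending only on $\vec G,Q,\varepsilon,\delta$, with this property. For all costs, all $b$, and all $p=Aq$ with $q$ vanishing on $\vec E_0$, the error is at most $\varepsilon\|q\|_1$ and the cost is*
$$
O(|Z|\,k\log k)+k^{O(k)},\qquad k:=\Big\lceil\sqrt Q\log\frac{8Q}{\varepsilon\delta}\Big\rceil .
$$

*(ii) If the costs are quadratic and $\vec E_0$ may depend on them, the cost in (i) improves to $O\big(|Z|\log\frac{2Q}{\varepsilon\delta}\big)+\big(\frac{2Q}{\varepsilon\delta}\big)^{O(1)}$.*

*(iii) For all costs, all $b$ and all $p$, error at most $\varepsilon\|p\|_1$ is attained at cost*
$$
O\Big(|Z|\log\frac{4Q}{\gamma\varepsilon}+\frac{Q^2}{\gamma^2\varepsilon^2}\Big).
$$

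Proposition 5 and Theorem 6 are proved in Appendix C. The next result is proved in Appendix D. It shows that the dependence on $\varepsilon$ is optimal in (iii), and that the exponent of $1/\varepsilon$ in (i) is optimal up to a factor $O(\log k)$.

**Proposition 7 (Lower bounds on complexity).** *Let $0<\varepsilon\le1/6$ and $p=A\mathbf 1_e$.*

*(a) For each $Q$ there are a graph and costs with this property. For every edge $e$ there is $b$ such that any flow within distance $\varepsilon$ of $x^\star(b+p)$ differs from $x^\star(b)$ on at least $\frac18(6\varepsilon)^{-\sqrt Q/2}$ edges.*

*(b) Consider $6$-regular graphs with $\gamma$ bounded below and girth $g\to\infty$, and let $f_e(x)=x^2/2$. For large $g$ and every $e$, any flow within distance $\varepsilon$ of $x^\star(b+p)$ differs from $x^\star(b)$ on at least $c\,\varepsilon^{-2}$ edges. Any exactly feasible flow that differs from $x^\star(b)$ on fewer than $g-1$ edges has error at least $2/3-o(1)$.*

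**Remark 3 (Exact feasibility).** The localized gradient descent of Rebeschini and Tatikonda (2016) is exactly feasible. On the non-bipartite $6$-regular Ramanujan graphs of Lubotzky et al. (1988), with $Q=1$, their theorem "Error localized algorithm" asserts a bias that tends to zero with the radius, uniformly in the graph. These graphs have unbounded girth, so Proposition 7(b) shows that the assertion fails as stated. The interlacing estimate in its proof bounds the degrees of a subgraph from below by the minimum degree of the whole graph, which is not valid. Their decay of correlation theorem does not use this step.

## Appendix A. Laplacians and localization of currents

Fix positive weights $w$ and put $B:=AW^{1/2}$. Given a positive diagonal matrix $M\in\mathbb R^{V\times V}$, choose a basis $\varphi_0,\dots,\varphi_{n-1}$ with
$$
L_w\varphi_i=\lambda_iM\varphi_i,\qquad\varphi_i^TM\varphi_j=I_{ij},\qquad0=\lambda_0<\lambda_1\le\dots\le\lambda_{n-1}.\tag{3}
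$$
Then $B^T\varphi_0=0$. The vectors $\chi_i:=B^T\varphi_i/\sqrt{\lambda_i}$, for $i\ge1$, are orthonormal, and $\Pi_w=\sum_{i\ge1}\chi_i\chi_i^T$.

### A.1 An obstacle problem on the product graph

**Lemma 8.** *For all $z\in\mathbb R^{\vec E}$ and $s>0$,*
$$
\sum_{e,e'}\min\big\{s\,z_e^2z_{e'}^2,\ (\Pi_w)_{ee'}^2/s\big\}\le9\|z\|^2 .
$$

*Proof.* By continuity we may assume that $z$ has no zero entry. By rescaling $s$ we may assume that $\|z\|=1$. The claim is then trivial for $s\le2$, so let $s>2$. Define the probability vector $\mu_v:=\frac12\sum_{e\ni v}z_e^2$ and let $M:=\operatorname{diag}(\mu)$.

For $U\in\mathbb R^{V\times V}$ put
$$
\mathcal L(U):=L_wUM+MUL_w .
$$
This is the Laplacian of a connected weighted graph on $V\times V$. In particular, it is positive semidefinite, its kernel consists of the constant matrices, and the entries of $\mathcal L(U)$ sum to zero. We minimize
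$$
\tfrac12\langle U,\mathcal L(U)\rangle+\langle s\mu\mu^T-2M,\,U\rangle
$$
over entrywise nonnegative $U$. A minimizer exists, because the quadratic term is coercive orthogonally to the constants, and the linear term has slope $s-2>0$ along $\mathbf 1\mathbf 1^T$.

Let $U$ be a minimizer, let $\Omega:=\{(u,v):U_{uv}>0\}$, and let $R:=2M-\mathcal L(U)$. The optimality conditions give $R_{uv}\le s\mu_u\mu_v$, with equality on $\Omega$. Outside $\Omega$, the matrix $U$ takes its minimum value $0$, so $\mathcal L(U)_{uv}\le0$ there. Thus $R\ge0$ everywhere. Since the entries of $R$ sum to $2$,
$$
\sum_{(u,v)\in\Omega}\mu_u\mu_v\le\frac2s,\qquad\sum_{u,v}\frac{R_{uv}^2}{\mu_u\mu_v}\le2s.\tag{4}
$$

Use the basis (3) to write $U=\sum_{i,j}u_{ij}\varphi_i\varphi_j^T$. Then
$$
r_{ij}:=\varphi_i^TR\varphi_j=2I_{ij}-(\lambda_i+\lambda_j)u_{ij}.
$$
The vectors $M^{1/2}\varphi_i$ form an orthonormal basis, so (4) gives $\sum_{i,j}r_{ij}^2\le2s$. Moreover,
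$$
\Pi_w-B^TUB=\sum_{i,j\ge1}\big(I_{ij}-\sqrt{\lambda_i\lambda_j}\,u_{ij}\big)\chi_i\chi_j^T=\sum_{i,j\ge1}\frac{\sqrt{\lambda_i\lambda_j}}{\lambda_i+\lambda_j}\,r_{ij}\,\chi_i\chi_j^T .
$$
Each fraction is at most $1/2$, so $\|\Pi_w-B^TUB\|_{\rm HS}^2\le s/2$.

Let $S$ be the support of $B^TUB$. By the last bound, the pairs outside $S$ contribute at most $1/2$ to the sum in the lemma. If $(e,e')\in S$, then $(u,v)\in\Omega$ for some $u\in e$ and $v\in e'$. So the pairs in $S$ contribute at most $s\sum_\Omega(2\mu_u)(2\mu_v)\le8$. ∎

*Proof of Theorem 3.* The first claim is Lemma 8 with $z=\mathbf 1$ and $s=\tau$.

Since $N_\tau$ is symmetric and nonnegative, for the second claim it suffices to bound $z^TN_\tau z$ for vectors $z$ with positive entries. Each row of $\Pi_w$ has norm at most $1$, so each row of $N_\tau$ has sum at most $1/\tau$. The pairs with $z_{e'}<\tau z_e$ therefore contribute at most $\|z\|^2$, and so do the pairs with $z_e<\tau z_{e'}$.

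Every remaining pair lies in $J_i\times J_i$ for some $i\in\mathbb Z$, where $J_i:=\{e:\tau^{i+2}<z_e\le\tau^i\}$. For such a pair with $(N_\tau)_{ee'}\neq0$,
$$
\frac{|(\Pi_w)_{ee'}|}{z_ez_{e'}}\in[\tau^{1-2i},\tau^{-4-2i}).
$$
Cover this range by $\lceil5\log_2(1/\tau)\rceil$ intervals of the form $[s,2s)$. When the ratio lies in $[s,2s)$,
$$
z_ez_{e'}|(\Pi_w)_{ee'}|\le2\min\{s\,z_e^2z_{e'}^2,\ (\Pi_w)_{ee'}^2/s\}.
$$
By Lemma 8, applied to $z$ restricted to $J_i$, each interval contributes at most $18\|z\|_{J_i}^2$. Every edge lies in exactly two of the sets $J_i$. Hence $\|N_\tau\|\le2+36\lceil5\log_2(1/\tau)\rceil$. ∎

### A.2 Small eigenvalues

**Lemma 9.** *For $w\in\mathcal W$, an integer $r\ge1$, $\sigma>0$ and $y\in\mathbb R^{\vec E}$,*
$$
\sum_{\operatorname{dist}(e,e')\ge r}(\Pi_w)_{ee'}^2\le\frac{3\sqrt Q\,m}r,\tag{5}
$$
$$
\|\Pi_w-B^T(L_w+\sigma D)^{-1}B\|_{\rm HS}^2\le2\sqrt\sigma\,m,\qquad\|D(L_w+\sigma D)^{-1}Ay\|_1\le\frac2\sigma\|y\|_1.\tag{6}
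$$

*Proof.* Take $M=D$ in (3). We claim that
$$
\frac{i^2}{2m^2}\le\lambda_i\le2Q.\tag{7}
$$
Bounds of this type are known (Lyons and Oveis Gharan, 2018), and we include a short proof. The upper bound follows from $L_w\preceq QL\preceq2QD$.

For the lower bound, take a closed walk that traverses every edge exactly twice. It visits each vertex $v$ exactly $d_v$ times. A function $\varphi$ on $V$ pulls back to a function on the cycle of length $2m$, with squared norm $\varphi^TD\varphi$ and Dirichlet energy $2\varphi^TL\varphi\le2\varphi^TL_w\varphi$. By the min-max principle, $2\lambda_i$ is at least the $i$-th Laplacian eigenvalue of the cycle. That eigenvalue is $4\sin^2(\pi\lceil i/2\rceil/(2m))\ge i^2/m^2$, which proves (7).

We shall use that $\sum_{i\ge1}\min\{1,(s/i)^4\}\le4s/3$ for $s>0$, by comparison with the integral.

The Fejér kernel defines a polynomial $P$ of degree $r-1$ through
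$$
P(2Q\sin^2\theta)=\Big(\frac{\sin r\theta}{r\sin\theta}\Big)^2 .
$$
It satisfies $P(0)=1$, and $0\le P(\lambda)\le\min\{1,2Q/(r^2\lambda)\}$ on $(0,2Q]$. Let $\tilde P(\lambda):=(1-P(\lambda))/\lambda$ and $U:=\tilde P(D^{-1}L_w)D^{-1}$. Since $\tilde P$ is a polynomial of degree less than $r$, we have $(B^TUB)_{ee'}=0$ whenever $\operatorname{dist}(e,e')\ge r$. Also $\Pi_w-B^TUB=\sum_{i\ge1}P(\lambda_i)\chi_i\chi_i^T$. So the left side of (5) is at most $\sum_{i\ge1}P(\lambda_i)^2$. Now (5) follows from (7), with $s=2\sqrt Q\,m/r$.

The first quantity in (6) equals $\sum_{i\ge1}(\sigma/(\lambda_i+\sigma))^2$, and the same argument applies with $s=\sqrt{2\sigma}\,m$. Finally, $\sigma D(L_w+\sigma D)^{-1}$ is entrywise nonnegative. Its columns sum to $1$, because $\mathbf 1^T(L_w+\sigma D)=\sigma\mathbf 1^TD$. Together with $\|Ay\|_1\le2\|y\|_1$, this gives the last bound. ∎

Theorem 2(ii) follows from (5), since $|T_w|\le\sqrt Q\,|\Pi_w|$ entrywise.

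## Appendix B. Proof of Theorem 2(i)

In the next proposition every edge has its own weights. The first conclusion gives decay of correlation. The second supplies the localized potentials needed in (2).

**Proposition 10.** *There is a universal integer $a\ge16$ with the following property. Let $k\ge\max\{3,\sqrt Q\}$ be an integer, and put $\ell:=k^{ak}$ and $\zeta:=\exp(-2k/\sqrt Q)$. For each edge $e$ choose any $w^e\in\mathcal W$, and let $g^e:=A^TL_{w^e}^+A\mathbf 1_e$. Then*
$$
\frac1m\sum_e\|g^e\|^2_{\vec F_{k\ell}(e)}\le9\zeta^2,\tag{8}
$$
*and there are $\psi^e\in\mathbb R^V$ with*
$$
\frac1m\sum_e\Big(\|g^e-A^T\psi^e\|^2+\ell^{-4}\|D\psi^e\|_1\Big)\le10\zeta^2.\tag{9}
$$

*Proof.* **Truncation.** Let $\tilde\Pi$ keep those entries of the unweighted projection $\Pi$ that satisfy both $|\Pi_{ee'}|\ge1/\ell$ and $\operatorname{dist}(e,e')<\ell$, and set its other entries to zero. Put
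$$
\Xi:=\Pi-\tilde\Pi,\qquad\Lambda:=Q\big(2+\big\||\tilde\Pi|\big\|\big).
$$
Theorem 3, and (5) applied with $Q=1$, give
$$
\|\Xi\|_{\rm HS}^2\le12m/\ell,\qquad\Lambda\le KQ\log\ell\le Kak^4 .
$$
Fix $a\ge16$ so large that $Ka\le3^{a/4-4}$. Since $k\ge3$, we then have $\Lambda\le k^{a/4}$ and $\ell^{1/4}\ge81^k$. Therefore
$$
\Lambda^k\le\ell^{1/4},\qquad4(k+1)\ell^{-1/4}\le\exp(-2k)\le\zeta.\tag{10}
$$

**Iteration.** Let $W^e:=\operatorname{diag}(w^e)$, and let $H_e$ be the restriction of $\Pi W^e$ to $\operatorname{Im}(\Pi)$. This operator is symmetric, with spectrum in $[1,Q]$. We have $g^e\in\operatorname{Im}(\Pi)$ and $AW^eg^e=A\mathbf 1_e$. Hence $H_eg^e=\Pi\mathbf 1_e$ and $\|g^e\|\le1$.

Let $\theta_1,\dots,\theta_k\in[1,Q]$ be the Chebyshev nodes of this interval, all equal to $1$ if $Q=1$. The classical Chebyshev bound reads
$$
\max_{\lambda\in[1,Q]}\prod_{j=1}^k|1-\lambda/\theta_j|\le2\Big(\frac{\sqrt Q-1}{\sqrt Q+1}\Big)^k\le2\zeta.\tag{11}
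$$
Define $y_0^e:=0$ and
$$
y_j^e:=y_{j-1}^e+\theta_j^{-1}\big(\mathbf 1_e-W^e\tilde\Pi y_{j-1}^e\big),\qquad1\le j\le k .
$$
Let $Y_j$ be the matrix with columns $y_j^e$. Whatever the weights are, we have the entrywise inequality
$$
|Y_j|\le I+(I+Q|\tilde\Pi|)\,|Y_{j-1}| .
$$
By induction, $\|Y_j\|\le\big\||Y_j|\big\|\le\Lambda^j$. It follows that
$$
\Big(\frac1m\sum_e\|\Xi y_j^e\|^2\Big)^{1/2}=\frac{\|\Xi Y_j\|_{\rm HS}}{\sqrt m}\le\frac{\|\Xi\|_{\rm HS}\,\|Y_j\|}{\sqrt m}\le4\Lambda^j\ell^{-1/2}.\tag{12}
$$

**Error of the iteration.** The vectors $u_j^e:=g^e-\Pi y_j^e$ lie in $\operatorname{Im}(\Pi)$ and satisfy
$$
u_j^e=(I-H_e/\theta_j)\,u_{j-1}^e-\theta_j^{-1}\Pi W^e\Xi y_{j-1}^e .
$$
Unrolling this recursion, and using (11) and $\|I-H_e/\theta_j\|\le Q$, we obtain
$$
\|u_k^e\|\le2\zeta+\sum_{j=1}^kQ^{k-j+1}\|\Xi y_{j-1}^e\| .
$$
Since $Q\le\Lambda$, Minkowski's inequality with (12) and (10) gives
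$$
\Big(\frac1m\sum_e\|g^e-\Pi y_k^e\|^2\Big)^{1/2}\le2\zeta+4k\ell^{-1/4}.\tag{13}
$$

**Proof of (8).** The function $\operatorname{dist}+1$ satisfies the triangle inequality on edges. The vector $y_1^e$ is supported on $e$, and each further step applies $\tilde\Pi$ once. So $\tilde\Pi y_k^e$ vanishes on $\vec F_{k\ell}(e)$, and
$$
\|g^e\|_{\vec F_{k\ell}(e)}\le\|g^e-\Pi y_k^e\|+\|\Xi y_k^e\|.
$$
By (12), (13) and (10), the root mean square of the right side is at most $3\zeta$.

**Proof of (9).** Let $\psi^e:=(L+\ell^{-2}D)^{-1}Ay_k^e$. By (6), arguing as in (12), the root mean square of $\|\Pi y_k^e-A^T\psi^e\|$ is at most $\sqrt{2/\ell}\,\Lambda^k\le4\ell^{-1/4}$. With (13) and (10), this gives $\frac1m\sum_e\|g^e-A^T\psi^e\|^2\le9\zeta^2$.

Finally, $\sum_e\|y_k^e\|_1=\mathbf 1^T|Y_k|\mathbf 1\le m\Lambda^k$. The second bound in (6) therefore yields
$$
\frac1m\sum_e\ell^{-4}\|D\psi^e\|_1\le2\ell^{-7/4}\le\ell^{-1/2}\le\zeta^2 .\qquad∎
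$$

*Proof of Theorem 2(i).* Let $k:=\lfloor\log r/(2a\log\log r)\rfloor$.

Suppose first that $k\ge\max\{3,\sqrt Q\}$. Since $k\le\log r$, we have $\log(k\ell)\le2ak\log k\le\log r$. Choose $w^e$ attaining $C_r(e)$. As $T_{w^e}\mathbf 1_e=W^eg^e$, (8) gives
$$
\frac1m\sum_eC_r(e)^2\le9Q^2\exp(-4k/\sqrt Q).
$$
Otherwise $k+1\le3\sqrt Q$, and we use the trivial bound $C_r(e)^2\le Q$.

In both cases the average is at most $Q^2\exp(12-4(k+1)/\sqrt Q)$. This proves the theorem with $c=2/a$. ∎

## Appendix C. Proofs of Proposition 5 and Theorem 6

*Proof of Proposition 5.* Consider the convex dual objective
$$
\Psi(\phi):=\sum_e\int_0^{(A^T\phi)_e}\Gamma_e(s)\,ds-p^T\phi .
$$
It satisfies $\nabla\Psi=-\rho$ and $L\preceq\nabla^2\Psi\preceq QL$, and it is minimized at $\phi^\star$. Put $\Delta(\phi):=\Psi(\phi)-\Psi(\phi^\star)$. With $s^\star:=A^T\phi^\star$,
$$
\Delta(\phi)=\sum_e\int_{s^\star_e}^{(A^T\phi)_e}\big(\Gamma_e(s)-\Gamma_e(s_e^\star)\big)\,ds .
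$$
Since $0<\Gamma_e'\le Q$, this gives
$$
\frac{\|\hat x(\phi)-x^\star(b+p)\|^2}{2Q}\le\Delta(\phi)\le\frac Q2\|A^T(\phi-\phi^\star)\|^2.\tag{14}
$$
We also have $\Psi(\phi+\xi)\ge\Psi(\phi)-\rho^T\xi+\frac12\xi^TL\xi$ and $\rho\perp\mathbf 1$, where $\rho=\rho(\phi)$. Minimizing over $\xi$ gives
$$
\Delta(\phi)\le\tfrac12\rho^TL^+\rho\le\frac1{2\gamma}\sum_v\frac{\rho_v^2}{d_v}.\tag{15}
$$

**One update.** An update at $v$ lowers $\Psi$ by at least $\rho_v^2/(2Qd_v)$, so every phase terminates. The update moves a fraction between $0$ and $1/d_v$ of the residual $\rho_v$ from $v$ to each neighbor. Hence $\|\rho\|_1$ never increases, and $\|\rho\|_1\le h$ throughout.

Let $\phi^j$ be the potential after phase $j$, and let $\Delta_j:=\Delta(\phi^j)$. Put $\phi^0:=0$ and $\tau_0:=h$. Then $|\rho(\phi^j)_v|\le\tau_jd_v$ for all $j\ge0$ and all $v$. From (15) and the monotonicity of $\Delta_j$,
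$$
\Delta_j\le\min\Big\{\tfrac12p^TL^+p,\ \frac{\tau_jh}{2\gamma}\Big\}.\tag{16}
$$
With (14), this proves the error bound $Qh^22^{-t}/\gamma$.

**Cost.** Let $n_j$ be the sum of $d_v$ over the updates of phase $j$. Each of them lowers $\Psi$ by at least $\tau_j^2d_v/(2Q)$. By (16),
$$
n_j\le2Q\Delta_{j-1}/\tau_j^2\le Q\min\{4^j\,p^TL^+p/h^2,\ 2^{j+1}/\gamma\}.
$$
We keep the vertices that violate the threshold in a queue, so an update at $v$ costs $O(d_v)$. To build the queue for phase $j$, we scan the at most $|Z|+\sum_{i<j}n_i$ vertices touched so far. Summing the geometric bounds gives the stated cost.

**Proof of (2).** Put
$$
a_j:=\Psi(\phi^j)-\Psi(\psi),\qquad b_j:=\tau_j\big(\|D\psi\|_1+\|D\phi^j\|_1\big).
$$
By convexity, $a_j\le\rho(\phi^j)^T(\psi-\phi^j)\le b_j$. An update in phase $j$ raises $\|D\phi\|_1$ by at most $|\rho_v|/Q$ and lowers $\Psi$ by at least $\tau_j|\rho_v|/(2Q)$. Hence $b_j\le\frac12b_{j-1}+2(a_{j-1}-a_j)$. Using $a_{j-1}\le b_{j-1}$, we obtain
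$$
b_j+2a_j\le\tfrac12b_{j-1}+2a_{j-1}\le\tfrac56\,(b_{j-1}+2a_{j-1}).
$$
It follows that $3a_t\le b_t+2a_t\le3(5/6)^tb_0$. In other words,
$$
\Delta_t\le\Delta(\psi)+(5/6)^th\|D\psi\|_1 .
$$
The two inequalities in (14) now give (2). ∎

*Proof of Theorem 6.* For (iii), apply Proposition 5 with $h=\|p\|_1$ and the least $t\ge1$ such that $2^t\ge Q/(\gamma\varepsilon^2)$.

For (i) and (ii), put $\eta:=\varepsilon/(2Q)$. We will find $\vec E_0$ and $S$ with the following property. For every $e\notin\vec E_0$, and every $w$ that Lemma 1 can produce, there is $\psi^e$ with
$$
\|A^TL_w^+A\mathbf 1_e-A^T\psi^e\|\le\eta,\qquad\|D\psi^e\|_1\le S.\tag{17}
$$

In case (i) we have $k\ge\max\{3,\sqrt Q\}$. Take $S:=\ell^4$, with $\ell$ as in Proposition 10. Let $\vec E_0$ consist of the edges $e$ for which (17) has no solution for some $w\in\mathcal W$, and use these weights as $w^e$, choosing the others arbitrarily. Every $e\in\vec E_0$ contributes at least $\eta^2$ to the sum in (9). Therefore
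$$
\frac{|\vec E_0|}m\le\frac{10\zeta^2}{\eta^2}\le\frac{10}{\eta^2}\Big(\frac{\varepsilon\delta}{8Q}\Big)^4\le\delta .
$$

In case (ii) there is only one $w$. Take $\sigma:=(\delta\eta^2/2)^2$, $S:=2/\sigma$ and $\psi^e:=(L_w+\sigma D)^{-1}A\mathbf 1_e$. The vector in the first condition of (17) is the $e$-th column of
$$
W^{-1/2}\big(\Pi_w-B^T(L_w+\sigma D)^{-1}B\big)W^{-1/2}.
$$
Since all weights are at least $1$, (6) and Markov's inequality show that (17) fails for at most $\delta m$ edges. These form $\vec E_0$.

Now let $q$ vanish on $\vec E_0$, and take $w$ and $\phi^\star=L_w^+Aq$ from Lemma 1. Apply (2) with $\psi:=\sum_eq_e\psi^e$ and $h:=2\|q\|_1$. By (17),
$$
\|\operatorname{Error}(p,t)\|^2\le\big(\varepsilon^2/4+4QS(5/6)^t\big)\|q\|_1^2 .
$$
This is at most $\varepsilon^2\|q\|_1^2$ for $t:=\lceil\log(8QS/\varepsilon^2)/\log(6/5)\rceil$. Since $p^TL^+p=\|\Pi q\|^2\le h^2$, the cost is $O(t|Z|+Q4^t)$. Finally, $t=O(k\log k)$ in case (i), and $t=O(\log\frac{2Q}{\varepsilon\delta})$ in case (ii). ∎

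## Appendix D. Proofs of Propositions 4 and 7

### D.1 Diamond graphs

Let $G_0$ be a single edge, whose endpoints are its terminals. Form $G_{j+1}$ from four copies of $G_j$ by joining them in two series pairs and placing the pairs in parallel. The edges of $G_j$ form $2^j$ consecutive layers, each with $2^j$ edges. If all edges have the same resistance, then $G_j$ has that resistance between its terminals, and a current $I$ between the terminals puts $2^{-j}I$ on each edge.

Fix any edge $e$ of $G_N$, and let $X_j$ be the copy of $G_j$ that contains $e$. Then $X_{j+1}$ consists of $X_j$, its series partner $S_j$, and the opposite pair $P_j$. Choose the weights $w=Q$ on every $S_j$ and $w=1$ elsewhere.

Let $R_j$ be the resistance between the terminals of $X_j$ through the edges outside $X_j$. Let $I_j$ be the magnitude of the current that $T_w\mathbf 1_e$ sends through $S_j$. The series and parallel laws give
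$$
R_N=\infty,\qquad R_j=\frac1Q+\Big(\frac12+\frac1{R_{j+1}}\Big)^{-1},\qquad I_0=\frac1{1+R_0},\qquad I_{j+1}=\frac{2I_j}{2+R_{j+1}} .
$$
For fixed $j$, as $N\to\infty$, the resistance $R_j$ decreases to the positive root of $R^2=(2+R)/Q$. This root is at most $2/\sqrt Q$. So for large $N$ we have $R_0,\dots,R_j\le3/\sqrt Q$, and hence
$$
I_j\ge\tfrac14\exp(-2j/\sqrt Q).\tag{18}
$$

*Proof of Proposition 4(a).* Take $j:=\lceil\log_2r\rceil+2$. The middle half of the layers of $S_j$ lies at distance at least $2^{j-2}\ge r$ from the terminals of $S_j$, and hence from $e$. By (18), $C_r(e)^2\ge I_j^2/2\ge c\,r^{-6/\sqrt Q}$. ∎

*Proof of Proposition 7(a).* Give all edges the same cost $f_0$, where $f_0'(0)=0$, $f_0''=\alpha$ on $[-1,1]$, and $f_0''=\beta$ outside $[-2,2]$. Define a potential $\nu$ with values $\Theta$ and $0$ at the endpoints of $e$. Extend it to be constant on each $S_j$ and linear across the layers of each $P_j$.

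Let $x:=(f_0')^{-1}(A^T\nu)$, coordinatewise, and $b:=Ax$. Then $x=x^\star(b)$. This flow vanishes on each $S_j$, and for large $\Theta$ it has magnitude at least $3$ on all other edges. A unit electrical current has entries of magnitude at most $1$. Hence
$$
\nabla f(x+T_w\mathbf 1_e)-\nabla f(x)=\beta W^{-1}T_w\mathbf 1_e\in\operatorname{Im}(A^T),
$$
so $x^\star(b+p)=x+T_w\mathbf 1_e$.

Take $j:=\lfloor\frac{\sqrt Q}2\log\frac1{6\varepsilon}\rfloor$. A flow that differs from $x$ on at most $4^j/2$ edges leaves at least half of $S_j$ unchanged. By (18), its error is at least $I_j/\sqrt2>\varepsilon$. Finally, $4^j/2\ge\frac18(6\varepsilon)^{-\sqrt Q/2}$. ∎

### D.2 Cycles, parallel paths and expanders

*Proof of Proposition 4(b) and (c).* On the cycle of length $4r$, the current $\Pi\mathbf 1_e$ has magnitude $1/(4r)$ on each of the $2r-1\ge r$ edges of $\vec F_r(e)$. This proves (b).

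For (c), join the endpoints of $e$ by $4r$ internally disjoint paths of length $4r$. Each path carries the current $1/(8r)$, and $\vec F_r(e)$ has $8r^2$ edges. ∎

*Proof of Proposition 7(b).* Here $x^\star(b+p)-x^\star(b)=\Pi\mathbf 1_e$. Let $J:=\lfloor g/4\rfloor$. For large $g$, the neighborhood of $e$ up to depth $J+1$ consists of two $5$-ary trees joined by $e$. Let $\phi$ equal $\pm5^{-j}/6$ at depth $j\le J$, with the positive sign on the side of the tail of $e$, and let $\phi$ vanish elsewhere.

Direct substitution shows that $L\phi-p$ is supported at depths $J$ and $J+1$, and that it has norm $O(5^{-J/2})$. Since $\gamma$ is bounded below, $\|A^T\phi-\Pi\mathbf 1_e\|=o(1)$.

The vector $A^T\phi$ equals $1/3$ on $e$. For $1\le j\le J$, it has magnitude $\frac23\,5^{-j}$ on each of the $2\cdot5^j$ edges between depths $j-1$ and $j$. A vector with at most $5^j$ nonzero entries is therefore at distance at least $\frac23\,5^{-j/2}-o(1)$ from $\Pi\mathbf 1_e$. The first claim follows by taking the largest $j$ with $\frac23\,5^{-j/2}>\varepsilon$.

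For the second claim, suppose that $Ay=A\mathbf 1_e$ and that $y$ has fewer than $g-1$ nonzero entries. Then $y-\mathbf 1_e$ is a circulation whose support contains no cycle, so $y=\mathbf 1_e$. Its error on the edge $e$ alone is $2/3-o(1)$. ∎
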